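\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\cC{{\mathcal C}}
\def\cM{{\mathcal M}}
\def\cO{{\mathcal O}}
\def\cR{{\mathcal R}}
\def\idty{{\operatorname{Id}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notations}[definition]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumptions}

\begin{document}

\title{On the loss of controllability of recurrent neural networks under constant inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far constant-input controllability of fully actuated Hopfield-type networks extends beyond small time horizons. For $1$-Lipschitz activations, smallest decay rate $\alpha$, and connectivity norm $w>\alpha$, every state transfer is feasible at every horizon below $T_*=2\pi/\sqrt{w^2-\alpha^2}$. Linear networks can fail beyond $T_*$, but only at isolated horizons. Our main result is that a nonlinear network can fail permanently. For all $w>\alpha>0$ and $T_1>T_*$, we construct a network of linear and smooth rectifying neurons, of size depending on these parameters, and two states that no constant input connects in any time $T\ge T_1$. Among activations at bounded distance from a two-slope function with nonnegative slopes, controllability can fail at all large horizons exactly when the slopes differ, and four neurons then suffice. A softplus example shows that the usual spectral condition on the Jacobian does not ensure that a steering input exists. These constructions use exactly tuned weights. On a bounded interval of durations, we also prove a robust obstruction: for each $m$, there is an open set of two-neuron networks in which $m$ constant steps with such durations cannot leave a half-plane.
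\end{abstract}

\begin{IEEEkeywords}
Controllability, Constant Inputs, Nonlinear Control, Recurrent Neural Networks, Neurostimulation.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{ranscranial} direct current stimulation delivers an input that is held fixed for a prescribed time. Designing such a stimulus from a model of brain activity is a two-point boundary value problem whose unknown is a single vector. Before computing that vector, one needs to know that it exists.

Tamekue, Chen, and Ching \cite{TCC} studied this problem for the Hopfield-type network \cite{Hopfield}
\begin{equation}\label{eq:neuron}
\dot x_i=-\alpha_ix_i+\sum_{j=1}^dW_{ij}f_j(x_j)+\sum_{j=1}^kb_{ij}u_j,\qquad 1\le i\le d,
\end{equation}
with decay rates $\alpha_i>0$, connectivity matrix $W$, activation functions $f_j$, input matrix $B=(b_{ij})$, and constant input $u$. The class contains the whole-brain MINDy models \cite{Singh}. For linear activations and invertible $B$, they obtain a steering input at every horizon $T$ satisfying a nonresonance condition on the spectrum of the drift. For nonlinear activations, they impose that condition on a Jacobian of the drift, derive an implicit equation for the input, and approximate its solution as $T\to0$. They point out that their framework allows unbounded activations such as softplus.

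The linear theory suggests that the restriction to small $T$ might be removable, apart from exceptional resonant horizons. This is how sampling affects linear systems \cite{KHN}, and the existing nonlinear results are compatible with it. Bounded perturbations of a controllable linear system remain controllable \cite{Lukes}. Successive approximations with a constant parameter solve the problem for an $L$-Lipschitz drift when $LT$ is below a constant close to $3.416$; see \cite{RS}. For neural fields, \cite[Theorem~2.4]{TC} gives a convergent iteration when the coupling is weak or the horizon is short, and \cite[Remark~2.17]{TC} leaves open whether the implicit equation is solvable under the spectral condition. Results on time-varying or finely sampled inputs \cite{SQ,BT,TCaffine} do not address a single long step.

We show that the restriction cannot be removed, and we find the horizon at which this happens. Let $\alpha=\min_i\alpha_i$ and $w=\|W\|>\alpha$, and let the activations be $1$-Lipschitz and $B$ invertible. An adaptation of Yorke's bound on periods \cite{Yorke,BFM} gives controllability for
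\begin{equation}\label{eq:Tstar}
T<T_*:=\frac{2\pi}{\sqrt{w^2-\alpha^2}}.
\end{equation}
A linear rotation fails at $T_*$ but recovers immediately afterwards. Our main result, Theorem~\ref{thm:main}, gives for each $T_1>T_*$ a network with the same $\alpha$ and $w$ in which \emph{one fixed transfer is impossible at every horizon $T\ge T_1$}. Thus, past $T_1$, no general guarantee holds for generic horizons, for large horizons, or even for a horizon chosen after the target is known. We also identify which two-slope activations allow controllability to fail at all large horizons (Theorem~\ref{thm:slopes}). Finally, near a resonant step duration, no fixed number of steps suffices for all networks, and this obstruction is robust (Theorem~\ref{thm:steps}).

The closest precedent for the mechanism is the nonsolvability of Dirichlet problems with different slopes at $\pm\infty$, studied by Ambrosetti and Prodi \cite{AP} and Fu\v{c}\'ik \cite{Fucik}. Our basic oscillator, $\ddot y+\max(y,0)=c$, is familiar from the work of Lazer and McKenna \cite{LM}. In those problems the forcing is given. Here $c$ is a control, and the obstruction must hold for all its values.

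The paper is organized as follows. Section~\ref{s:representation} reduces certain networks to low-dimensional systems. Section~\ref{s:control} contains the controllability results, and Section~\ref{s:comments} discusses their scope. Section~\ref{s:examples} gives explicit examples, and Section~\ref{s:conclusion} concludes. The technical proofs are in the appendices.

\begin{notations}
We write $\cM_{d,k}(\R)$ for the real $d\times k$ matrices and $|\cdot|$ for the Euclidean norm. The spectral norm, spectrum, and pseudo-inverse of a matrix are $\|M\|$, $\sigma(M)$, and $M^\dagger$. We set $s^\pm=\max(\pm s,0)$ and $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. Scalar functions act on vectors componentwise. A cone is a set invariant under multiplication by positive scalars.
\end{notations}

\section{Reduced representation of solutions}\label{s:representation}

With $D=\diag(\alpha_1,\dots,\alpha_d)$ and $f(x)=(f_1(x_1),\dots,f_d(x_d))^\top$, system \eqref{eq:neuron} reads
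\begin{equation}\label{eq:network}
\dot x=N(x)+Bu,\qquad N(x)=-Dx+Wf(x),\qquad x(0)=x^0.
\end{equation}

\begin{assumption}\label{ass}
As in \cite{TCC}, each $\alpha_i$ is positive and each $f_i$ is $C^2$, with $f_i(0)=0$, $\|f_i'\|_\infty=1$, and $f_i''$ bounded. We take $B=\idty$. Every invertible $B$ has the same reachable sets, and no $B$ has larger ones.
\end{assumption}

Fix a smooth function $\varrho$ with $\varrho=0$ on $(-\infty,0]$, $0\le\varrho'\le1$, and $\varrho'=1$ on $[1,\infty)$. Then $|\varrho(s)-s^+|\le1$. A neuron is \emph{linear} if $f_i(s)=s$ and \emph{rectifying} if $f_i=\varrho$. Both types satisfy Assumptions~\ref{ass}.

For a globally Lipschitz field $F$ on $\R^r$, let $E_T^F(z^0,v)$ be the value at time $T$ of the solution of $\dot z=F(z)+v$, $z(0)=z^0$. Rescaling time gives
\begin{equation}\label{eq:scaling}
E_T^{\nu F}(z^0,\nu v)=E_{\nu T}^F(z^0,v),\qquad\nu>0.
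\end{equation}
We call a Lipschitz field $H$ the \emph{limit field} of $F$ if $F-H$ is bounded and $H(\lambda z)=\lambda H(z)$ for all $\lambda>0$. In that case $E_T^H(0,\R^r)$ is a cone.

\begin{definition}
The c-reachable set of \eqref{eq:network} is $\cR_c(T,x^0)=E_T^N(x^0,\R^d)$. The network is \emph{c-controllable at $T$} if this set equals $\R^d$ for every $x^0$. A nonempty open cone $\cC$ is \emph{forbidden at $T$} if there is $C>0$ such that
\[
|x^1|\le C(1+|x^0|)\qquad\text{for all }x^0\in\R^d\text{ and }x^1\in\cC\cap\cR_c(T,x^0).
\]
\end{definition}

A forbidden cone makes an unbounded open set of targets unreachable from each initial state.

The next lemma uses the standard reduction of low-rank networks \cite{MO}. It shows that the inputs transverse to the range of $W$ cannot remove an obstruction in the reduced system, because the endpoints determine them.

\begin{lemma}\label{lem:reduction}
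Let $D=\alpha\idty$ and $W=MK$, where $M\in\cM_{d,r}(\R)$ is injective. Define the reduced drift $F(z)=-\alpha z+Kf(Mz)$.
\begin{enumerate}
\item[(a)] If $Mz^1\in\cR_c(T,Mz^0)$, then $z^1\in E_T^F(z^0,\R^r)$.
\item[(b)] If $F$ has a limit field $H$ and $\bar z$ lies outside the closure of $E_T^H(0,\R^r)$, then $M\bar z$ belongs to a cone that is forbidden at $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi=\idty-MM^\dagger$ and $z=M^\dagger x$, so that $x=Mz+\Pi x$. Since $\Pi W=0$, we have $\Pi\dot x=-\alpha\Pi x+\Pi u$. Hence $\Pi x(t)$ stays on the segment joining $\Pi x^0$ to $\Pi x(T)$. As $f$ is $1$-Lipschitz,
\[
\dot z=F(z)+M^\dagger u+e(t),\qquad |e(t)|\le\|K\|\max\{|\Pi x^0|,|\Pi x(T)|\}.
\]
In case (a), $e=0$, which proves the claim.

If $F$ has a limit field $H$, Gronwall's lemma gives a constant $C_1$, independent of $x^0$ and $u$, such that
\begin{equation}\label{eq:comparison}
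|z(T)-E_T^H(0,M^\dagger u)|\le C_1(1+|x^0|+|\Pi x(T)|).
\end{equation}
The function $\Psi(x)=\dist(M^\dagger x,E_T^H(0,\R^r))-C_1|\Pi x|$ is continuous and positively homogeneous, and $\Psi(M\bar z)>0$. By \eqref{eq:comparison}, $\Psi\le C_1(1+|x^0|)$ on $\cR_c(T,x^0)$. The cone $\{x:\Psi(x)>\delta|x|\}$ proves (b) for small $\delta>0$.
\end{proof}

\begin{lemma}\label{lem:realization}
Let $F(z)=Az+Q\varrho(Pz)$ on $\R^r$, with $P\in\cM_{n,r}(\R)$. Let $\alpha>0$ and $w>\|\alpha\idty+A\|+\|P\|\|Q\|$. Then $F$ is the reduced drift of a network with $r$ linear neurons, $n$ rectifying neurons, $D=\alpha\idty$, and $\|W\|\le w$.
\end{lemma}

\begin{proof}
For $\delta>0$, set
\[
M=\begin{bmatrix}\delta^{-1}\idty\\P\end{bmatrix},\qquad K=\begin{bmatrix}\delta(\alpha\idty+A)&Q\end{bmatrix}.
\]
Then $-\alpha z+Kf(Mz)=F(z)$ and
\[
\|MK\|^2\le(\delta^{-2}+\|P\|^2)(\delta^2\|\alpha\idty+A\|^2+\|Q\|^2).
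\]
The infimum of the right side over $\delta$ is $(\|\alpha\idty+A\|+\|P\|\|Q\|)^2$.
\end{proof}

\section{Controllability of the network with constant and step inputs}\label{s:control}

\subsection{The case of short horizons}

We first fix the range in which a steering input always exists. The statement covers general Lipschitz drifts, as we shall need it for limit fields. Its proof, in Appendix~\ref{app:short}, combines the Wirtinger-inequality proof of Yorke's theorem \cite{Yorke,BFM} with the Brouwer degree.

\begin{theorem}\label{thm:short}
Let $N(x)=-Dx+G(x)$, where $D$ is symmetric positive semidefinite with smallest eigenvalue $\alpha$, and $G$ is $w$-Lipschitz. Suppose that $T>0$ and $T^2(w^2-\alpha^2)<4\pi^2$. Then $E_T^N(x^0,\cdot)$ is onto for every $x^0$. So is every continuous map at bounded distance from it.
\end{theorem}

Thus \eqref{eq:network} is c-controllable at every horizon if $\|W\|\le\min_i\alpha_i$, and at every $T<T_*$ otherwise. Taking $D=0$ and $G=N$ gives the alternative condition $LT<2\pi$ for an $L$-Lipschitz drift.

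\subsection{The case of long horizons}\label{ss:long}

The main result rests on three obstructions in low dimension. The first concerns the rectified oscillator
\[
H_0(z)=(-z_2^+,\,z_1)^\top,
\]
which is the limit field of $F_0(z)=(-\varrho(z_2),z_1)^\top$. Define
\[
\Theta(s)=2\pi+s-2\arctan(s/2).
\]
This is an increasing bijection from $(0,\infty)$ onto $(2\pi,\infty)$.

\begin{proposition}\label{pro:cone}
Let $s>0$ satisfy
\begin{equation}\label{eq:gap}
\Theta(s)<T<\Theta(s)+s+\pi.
\end{equation}
Then $-\lambda(2,s)^\top\notin E_T^{H_0}(0,\R^2)$ for every $\lambda>0$. Consequently, $E_T^{H_0}(0,\R^2)$ omits a nonempty open cone for every $T>2\pi$.
\end{proposition}

One may view $z_2$ as the position of a ball that flies freely when $z_2<0$ and compresses a spring when $z_2>0$. The input selects its initial velocity and a constant acceleration. The direction of the target forces the last flight to have lasted exactly $s$. Under \eqref{eq:gap}, the remaining time $T-s$ is too long for one contact with the spring and too short for two.

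The omitted directions vary with $T$. To obtain a fixed impossible transfer, we add two coordinates. Their boundary values force a final pulse of size proportional to $1/T$, which in effect moves the target into the gap. Set
\begin{equation}\label{eq:timer}
F_1(z)=\begin{bmatrix}-\varrho(z_2)+\mu\,[\varrho(z_4)-\varrho(z_3+z_4)]\\z_1\\0\\3z_4\end{bmatrix},\qquad
\mu=195\left(\int_0^{1/4}\tau\varrho'(4e^{-3\tau}-2)\,d\tau\right)^{-1}.
\end{equation}
The integral is positive because its integrand equals $\tau$ near zero.

\begin{proposition}\label{pro:pair}
Let $z^0=(0,0,-1,-2)^\top$ and $z^1=(0,-65,0,2)^\top$. Then $z^1\notin E_T^{F_1}(z^0,\R^4)$ for all sufficiently large $T$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:oscillator}. The third obstruction widens a linear resonance into an interval of horizons. We state it for several steps, for use in Section~\ref{ss:steps}. It is proved by first-order averaging in Appendix~\ref{app:averaging}.

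\begin{proposition}\label{pro:halfplane}
Let $A\in\cM_{2,2}(\R)$ satisfy $A^2=-\idty$, let $q\in\R^2\setminus\{0\}$, and let $\gamma(z)=n_1|z_1|+n_2|z_2|$ with $n_1,n_2>0$. Define the linear form $\ell$ by $\ell(q)=-1$ and $\ell(Aq)=0$. There are $\varepsilon_0\in(0,1)$ and $C>0$, depending only on $A,q,\gamma$, with the following property.

Let $\varepsilon>0$, $\beta\ge0$, and $1\le m\le\varepsilon_0/\varepsilon$. Let $v(\cdot)$ consist of $m$ constant steps, each of duration in $[2\pi-\varepsilon^2,2\pi+\varepsilon^2]$, with total duration $T$. If
\[
\dot z=Az+\varepsilon\gamma(z)q+v(t)+e(t),\qquad |e(t)|\le\varepsilon^2|z(t)|+\beta,
\]
then $\ell(z(T))\ge-C(|z(0)|+m\beta)$.
\end{proposition}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $w>\alpha>0$, let $T_*$ be given by \eqref{eq:Tstar}, and let $T_1>T_*$. There are a fully actuated network of finitely many linear and rectifying neurons, with $D=\alpha\idty$ and $\|W\|=w$, and two states $x^0,x^1$, such that:
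\begin{enumerate}
\item[(i)] the network is c-controllable at every $T<T_*$;
\item[(ii)] $x^1\notin\cR_c(T,x^0)$ for every $T\ge T_1$;
\item[(iii)] the network has a forbidden cone at every $T\ge T_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (i) follows from Theorem~\ref{thm:short}. We construct the network from uncoupled blocks.

\emph{Large horizons.} The fields $F_0$ and $F_1$ have the form required by Lemma~\ref{lem:realization}. Multiplying them by $\eta>0$ multiplies $A$ and $Q$ by $\eta$. Since $w>\alpha$, for small $\eta$ both $\eta F_0$ and $\eta F_1$ are reduced drifts of networks with $D=\alpha\idty$ and $\|W\|\le w$. By \eqref{eq:scaling}, Lemma~\ref{lem:reduction}, and Propositions~\ref{pro:cone} and~\ref{pro:pair}, there is $T_2\ge T_1$ with the following properties. The first block has a forbidden cone at each $T>T_2$. In the second block, one fixed transfer is impossible at all $T>T_2$.

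\emph{Intermediate horizons.} Fix $\tau\in[T_1,T_2]$ and put $\nu=2\pi/\tau$. Since $\tau>T_*$,
\[
\|\alpha\idty+\nu J\|=\sqrt{\alpha^2+\nu^2}<w.
\]
Let $q=(1,0)^\top$. For small $\varepsilon>0$, Lemma~\ref{lem:realization} therefore realizes
\[
F(z)=\nu\Big[Jz+\varepsilon q\sum_{j=1}^2\big(2\varrho(z_j)-z_j\big)\Big]
\]
with $D=\alpha\idty$ and $\|W\|\le w$. Since $\big|2\varrho(s)-s-|s|\big|\le2$, its limit field is $H(z)=\nu[Jz+\varepsilon(|z_1|+|z_2|)q]$. Take $\varepsilon\le\varepsilon_0$, rescale time, and apply Proposition~\ref{pro:halfplane} with $m=1$, first with $\beta=4$ and then with $\beta=0$. Whenever $|\nu T-2\pi|<\varepsilon^2$, this gives
\[
\ell(E_T^F(0,v))\ge-4C,\qquad\ell(E_T^H(0,v))\ge0\qquad\text{for all }v\in\R^2.
\]
Choose $\bar z$ with $\ell(\bar z)<-4C$. By Lemma~\ref{lem:reduction}, at every $T$ in an open interval around $\tau$, this block has a forbidden cone and cannot be steered from $0$ to $M\bar z$. Finitely many such intervals cover $[T_1,T_2]$.

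\emph{Assembly.} Take the direct sum of the corresponding blocks, the two blocks for large horizons, and one linear neuron with self-weight $w$. Then $D=\alpha\idty$ and $\|W\|=w$. Form $x^0$ and $x^1$ by concatenating the chosen pairs, using zeros in the two blocks without a chosen pair. For each $T\ge T_1$, some block cannot perform its transfer, which proves (ii). Some block, with state $x'$, also has a forbidden cone $\cC'$. The cone $\{x:x'\in\cC',\ |x|<2|x'|\}$ is then forbidden for the whole network, which proves (iii).
\end{proof}

\begin{remark}
The number of neurons depends on $\alpha$, $w$, and $T_1$. If (ii) is required only for all sufficiently large $T$, the seven neurons realizing $\eta F_1$ suffice, with $\|W\|\le w$, however close $w$ is to $\alpha$.
\end{remark}

\subsection{The case of a common activation function}

Suppose now that all neurons share one activation $f$, and that
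\begin{equation}\label{eq:slopes}
\sup_{s\in\R}|f(s)-f_\infty(s)|<\infty,\qquad f_\infty(s)=a_+s^+-a_-s^-,\qquad a_\pm\ge0.
\end{equation}
Bounded activations have $a_+=a_-=0$. Softplus and swish, normalized as in Assumptions~\ref{ass}, have $a_+>a_-=0$. Part (i) below is the classical bounded-perturbation argument \cite{Lukes}, applied to constant inputs.

\begin{theorem}\label{thm:slopes}
Let $f$ satisfy Assumptions~\ref{ass} and \eqref{eq:slopes}.
\begin{enumerate}
\item[(i)] If $a_+=a_-=a$, every network with activation $f$ is c-controllable at each $T$ such that $2\pi ij/T\notin\sigma(-D+aW)$ for all $j\in\Z\setminus\{0\}$. This excludes only a discrete set of horizons, and none if $a=0$.
\item[(ii)] If $a_+\ne a_-$, then for all $\alpha,T_0>0$ there is a four-neuron network with activation $f$ and $D=\alpha\idty$ that is c-controllable at every $T<T_0$ and has a forbidden cone at every $T>T_0$.
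\end{enumerate}
\end{theorem}

\begin{proof}
(i) Variation of constants gives $E_T^N(x^0,u)=Su+R(u)$, where $S=\int_0^Te^{t(-D+aW)}dt$ and $R$ is continuous and bounded. The spectral assumption makes $S$ invertible. Brouwer's theorem gives a fixed point of $u\mapsto S^{-1}(x^1-R(u))$, which is a steering input.

(ii) We have
\[
f_\infty(s)-f_\infty(-s)=(a_++a_-)s,\qquad a_+f_\infty(s)+a_-f_\infty(-s)=(a_+^2-a_-^2)s^+,
\]
and both coefficients on the right are nonzero. Let $Mz=(z_1,z_2,-z_1,-z_2)^\top$ and $\nu=2\pi/T_0$. The identities provide $K\in\cM_{2,4}(\R)$ with $Kf_\infty(Mz)=\alpha z+\nu H_0(z)$. For $W=MK$, the reduced drift has limit field $\nu H_0$. If $T>T_0$, Proposition~\ref{pro:cone} and Lemma~\ref{lem:reduction}(b) give a forbidden cone.

Let $T<T_0$ and fix $x^0,x^1$. Choose $\Pi u$ so that the linear equation for $\Pi x$ ends at $\Pi x^1$. The component $v=M^\dagger u$ remains free. By \eqref{eq:comparison}, the continuous map $v\mapsto M^\dagger x(T)$ is at bounded distance from $E_T^{\nu H_0}(0,\cdot)$. The field $\nu H_0$ is $\nu$-Lipschitz and $\nu T<2\pi$, so this map is onto by Theorem~\ref{thm:short}. Choosing $v$ with $M^\dagger x(T)=M^\dagger x^1$ gives $x(T)=x^1$.
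\end{proof}

\subsection{Reachability with several steps}\label{ss:steps}

For an $L$-Lipschitz drift, one step of duration less than $2\pi/L$ reaches every target. Slightly above this duration, no fixed number of steps suffices for all networks, even in dimension two and even after discarding nongeneric parameters.

\begin{theorem}\label{thm:steps}
Let $m\ge1$ and $\delta>0$. There are an increasing activation $f$, a nonempty open set of two-neuron parameters $(D,W)$, an open interval $I$ containing $2\pi$, a nonzero linear form $\ell$, and $C>0$ with the following properties. Each of these networks has a $(1+\delta)$-Lipschitz drift. Every state $x^1$ reached from any $x^0$ by at most $m$ constant steps, with durations in $I$, satisfies
\[
\ell(x^1)\ge-C(1+|x^0|).
\]
\end{theorem}

\begin{proof}
Choose $a>0$ so small that $a+b<1+\delta$, where $b=\sqrt{1+a^2}$. Set
\[
A=\begin{bmatrix}a&b\\-b&-a\end{bmatrix},\qquad
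D_0=\begin{bmatrix}a+2/a&0\\0&a/2\end{bmatrix},\qquad
q=\begin{bmatrix}b\\-a/2\end{bmatrix},\qquad
n=\begin{bmatrix}2b/a\\1\end{bmatrix}.
\]
Then $A^2=-\idty$, $\|A\|\le a+b$, and $D_0+A=qn^\top$. For $0<\varepsilon<1$, let
\[
f(s)=\frac{s+2\varepsilon\log\cosh(s/2)}{1+\varepsilon},\qquad W_0=(1+\varepsilon)qn^\top.
\]
This activation is increasing and satisfies Assumptions~\ref{ass}. Moreover,
\[
-D_0x+W_0f(x)=Ax+\varepsilon q\sum_{j=1}^22n_j\log\cosh(x_j/2).
\]
Consider all admissible $(D,W)$ with $\|D-D_0\|+\|W-W_0\|<\varepsilon^2$. Their drifts have Lipschitz constant at most $a+b+\varepsilon|q||n|+\varepsilon^2$, which is less than $1+\delta$ for small $\varepsilon$. Since $2\log\cosh(s/2)-|s|$ is bounded, they also satisfy
\[
|N(x)-Ax-\varepsilon(n_1|x_1|+n_2|x_2|)q|\le\varepsilon^2|x|+\beta
\]
with a common $\beta$. Take $\varepsilon\le\varepsilon_0/m$ and $I=(2\pi-\varepsilon^2,2\pi+\varepsilon^2)$, and apply Proposition~\ref{pro:halfplane}.
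\end{proof}

\section{Comments on the results of Section~\ref{s:control}}\label{s:comments}

A forbidden cone limits approximate synthesis as well. If $\xi\ne0$ belongs to such a cone, then
\[
\liminf_{\lambda\to\infty}\ \inf_{u\in\R^d}\frac{|E_T^N(x^0,u)-\lambda\xi|}{|\lambda\xi-x^0|}>0.
\]
Indeed, for large $\lambda$, a ball around $\lambda\xi$ of radius proportional to $\lambda$ is unreachable. The ratio is the relative endpoint error used in the experiments of \cite{TCC}. No higher-order correction or numerical method can make it tend to zero for these targets.

The step input of \cite[Theorem~III.12]{TCC} vanishes until time $T-\tau$ and is constant afterwards. Its reachable set is $\cR_c(\tau,E_{T-\tau}^N(x^0,0))$. An exact input of this form therefore exists whenever $\tau<T_*$. In the network of Theorem~\ref{thm:main}, such inputs miss an open set of targets from every initial state, for every $\tau\ge T_1$.

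All the obstructions come from holding the input fixed. With unrestricted inputs and $B=\idty$, any smooth path $x(\cdot)$ can be followed by taking $u=\dot x-N(x)$. Fully actuated networks with bounded activations, including tanh and MINDy networks, are c-controllable at every horizon: the proof of Theorem~\ref{thm:slopes}(i) with $a=0$ does not require the activations to be equal.

The proofs of Propositions~\ref{pro:cone} and~\ref{pro:pair} use a conserved energy, so the networks that fail at all large horizons have exactly tuned weights. We do not claim that this property survives perturbation. Theorem~\ref{thm:steps} does survive perturbation, but concerns a bounded interval of durations.

\section{Examples}\label{s:examples}

\subsection{A softplus network satisfying the spectral condition}

Let $f(s)=\log((1+e^s)/2)$, $D=B=\idty$, and
\[
W=\begin{bmatrix}1&-1&-1&0\\1&1&-1&-1\\-1&1&1&0\\-1&-1&1&1\end{bmatrix}.
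\]
This is the network of Theorem~\ref{thm:slopes}(ii) with $\alpha=1$ and $T_0=2\pi$. It is c-controllable at every $T<2\pi$ and at no $T>2\pi$. For a concrete target, take $s=2$ in \eqref{eq:gap}. For each $T\in(3\pi/2+2,\,5\pi/2+4)$, the state $\lambda(-1,-1,1,1)^\top$ is unreachable from the origin when $\lambda$ is large.

The origin is an equilibrium, and $DN(0)=-\idty+W/2$ has eigenvalues $-1,-1,\pm i/\sqrt2$. For $x^0=0$, the spectral condition of \cite[Theorem~III.7]{TCC} is
\[
2\pi ij/T\notin\sigma(DN(0))\qquad\text{for all }j\in\Z.
\]
It holds unless $T$ is a multiple of $2\sqrt2\pi$. That theorem states an equivalence between steering and an implicit equation, and our example does not contradict it. It shows that the equation can have no solution. The finite-dimensional counterpart of the question in \cite[Remark~2.17]{TC} thus has a negative answer.

\subsection{A rotation with one rectified neuron}

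If zero decay rates are allowed, two neurons reach the threshold with no margin. Let $D=0$ and $W=J$, with one linear neuron and one softplus neuron:
\[
\dot x_1=u_1-\log\frac{1+e^{x_2}}2,\qquad\dot x_2=u_2+x_1.
\]
Here $T_*=2\pi$ and the limit field is $H_0$. Theorem~\ref{thm:short} gives c-controllability at every $T<T_*$. Proposition~\ref{pro:cone} and the proof of Lemma~\ref{lem:reduction}(b), with $M=\idty$, give a forbidden cone at every $T>T_*$. With two linear neurons, this is the rotation of \cite[Remark~III.1]{TCC}, which fails only at multiples of $2\pi$.

\section{Concluding remarks and perspectives}\label{s:conclusion}

For fully actuated networks with smallest decay rate $\alpha$ and connectivity norm $w>\alpha$, constant inputs can perform every transfer before time $2\pi/\sqrt{w^2-\alpha^2}$. Arbitrarily soon after that time, a fixed transfer can become impossible and remain so. A general synthesis for longer horizons therefore needs further hypotheses. The softplus example shows that nonresonance along the uncontrolled trajectory is not enough, whereas boundedness of the activations is.

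Two questions remain open here. The first is whether an open set of weights can lose controllability at all large horizons. The second is whether one open set of targets, rather than one target, can be unreachable at all large horizons.

\appendices

\section{Proof of Theorem~\ref{thm:short}}\label{app:short}

\begin{proof}
Put $\omega=\sqrt{(w^2-\alpha^2)^+}$ and $\Lambda=\|D\|+w$, and let $\|\cdot\|_2$ be the norm of $L^2(0,T)$. For a solution with constant input $u$, set
\[
p=\dot x,\qquad\Delta=x(T)-x^0,\qquad\delta=p(T)-p(0)=N(x(T))-N(x^0).
\]
Then $|\delta|\le\Lambda|\Delta|$. The function $p$ is Lipschitz, and $|\dot p+Dp|=|\frac{d}{dt}G(x)|\le w|p|$ almost everywhere. In particular,
\begin{equation}\label{eq:velocity}
e^{-\Lambda T}|p(0)|\le|p(t)|\le e^{\Lambda T}|p(0)|,\qquad0\le t\le T.
\end{equation}
Since $D$ is symmetric,
\[
\|\dot p\|_2^2+\|Dp\|_2^2+\langle D\delta,p(T)+p(0)\rangle=\|\dot p+Dp\|_2^2\le w^2\|p\|_2^2.
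\]
It follows that
\begin{equation}\label{eq:energy}
\|\dot p\|_2\le\omega\|p\|_2+\big(2\Lambda^2e^{\Lambda T}|\Delta||p(0)|\big)^{1/2}.
\end{equation}
The function $p(t)-\Delta/T-(t/T-1/2)\delta$ has mean zero and equal endpoint values. Its derivative is $\dot p$ minus the mean of $\dot p$. Wirtinger's inequality therefore gives
\begin{equation}\label{eq:wirtinger}
\|p\|_2\le\frac{T}{2\pi}\|\dot p\|_2+\frac{1+\Lambda T}{\sqrt T}|\Delta|.
\end{equation}
Combining \eqref{eq:velocity}--\eqref{eq:wirtinger} and using $\omega T<2\pi$, we obtain $|p(0)|\le C_1(\sqrt{|\Delta||p(0)|}+|\Delta|)$. By Young's inequality,
\begin{equation}\label{eq:apriori}
|u+N(x^0)|\le C_2|E_T^N(x^0,u)-x^0|,
\end{equation}
where $C_2$ depends only on $T$, $\omega$, and $\Lambda$.

The same bound holds for $N_\theta(x)=-Dx+\theta G(x)$, uniformly in $\theta\in[0,1]$. Let $R$ be continuous and bounded, and fix $x^1$. By \eqref{eq:apriori}, all solutions $u$ of
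\[
E_T^{N_\theta}(x^0,u)+\theta R(u)=x^1,\qquad0\le\theta\le1,
\]
lie in one open ball. At $\theta=0$, the left side is affine in $u$, with positive definite matrix $\int_0^Te^{-tD}dt$. Its Brouwer degree on that ball at $x^1$ is $1$. Homotopy invariance gives a solution at $\theta=1$.
\end{proof}

\section{Proofs of the results on the rectified oscillator}\label{app:oscillator}

Let $g$ be Lipschitz and vanish on $(-\infty,0]$. We consider
\begin{equation}\label{eq:oscillator}
\dot z_1=c-g(z_2),\qquad\dot z_2=b+z_1,\qquad z(0)=0,
\end{equation}
with input $(c,b)\in\R^2$. The function $y=z_2$ satisfies $\ddot y=c-g(y)$, $y(0)=0$, and $\dot y(0)=b$. Also, $z_1=\dot y-b$.

\begin{lemma}\label{lem:flight}
Suppose that $z(T)=-\lambda(2,s)^\top$, with $\lambda>0$ and $0<s<T$. Then $b>0$, $2b-cs=2\lambda$, and $y$ has a first positive zero $t_1$. Moreover, one of the following holds:
\begin{enumerate}
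\item[(a)] $T-s=t_1$;
\item[(b)] $c>0$ and $T-s\ge2t_1+2b/c$.
\end{enumerate}
\end{lemma}

\begin{proof}
The energy $\frac12\dot y^2+\int_0^yg-cy$ is constant, so $\dot y=\pm b$ at every zero of $y$. Let $t_0$ be the last zero in $[0,T)$, and put $\tau=T-t_0$. On $(t_0,T]$ we have $y<0$ and $\ddot y=c$. In particular, $\dot y(t_0)\le0$.

Suppose that $\dot y(t_0)=b$. Then $b\le0$ and $c\tau=z_1(T)<0$. By uniqueness, $y(t)=bt+ct^2/2$ for all $t\ge0$. This gives $s=2y(T)/z_1(T)=T+2b/c\ge T$, a contradiction.

Hence $\dot y(t_0)=-b$ and $b>0$. Integrating from $t_0$ gives
\[
z_1(T)=c\tau-2b,\qquad y(T)=-b\tau+\frac{c\tau^2}2=\frac\tau2z_1(T).
\]
Thus $\tau=s$ and $2b-cs=2\lambda$. Since $t_0=T-s>0$, there is a first positive zero $t_1\le t_0$, and $\dot y(t_1)=-b$. If $t_1=t_0$, then (a) holds. Otherwise, $y$ returns to zero after $t_1$, which requires $c>0$. It returns at time $t_1+2b/c$ with velocity $b$, and the motion repeats. The next zero with velocity $-b$ is $2t_1+2b/c$, which gives (b).
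\end{proof}

\subsection{Proof of Proposition~\ref{pro:cone}}

\begin{proof}
Suppose that $-\lambda(2,s)^\top$ is reached. Since $s<\Theta(s)<T$, Lemma~\ref{lem:flight} applies with $g(y)=y^+$. On $[0,t_1]$,
\[
y(t)=b\sin t+c(1-\cos t)=2\sin\frac t2\Big(b\cos\frac t2+c\sin\frac t2\Big),
\]
so $t_1=\pi+2\arctan(c/b)$. Since $c/b<2/s$,
\[
t_1<\pi+2\arctan(2/s)=\Theta(s)-s<T-s.
\]
This excludes (a). In case (b), put $\rho=2b/c>s$. Then $t_1>\pi$ and $t_1+\rho=\Theta(\rho)>\Theta(s)$. Hence $T-s\ge2t_1+\rho>\pi+\Theta(s)$, contrary to \eqref{eq:gap}.

For $T>2\pi$, the set of $s>0$ satisfying \eqref{eq:gap} is open, and it contains all $s$ slightly smaller than $\Theta^{-1}(T)$. The corresponding rays form a nonempty open cone.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:pair}}

\begin{proof}
Suppose that a constant input $v$ steers $z^0$ to $z^1$ in time $T$. All estimates below, as $T\to\infty$, are uniform in $v$.

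\emph{Step 1: the pulse.} The boundary values determine the last two coordinates:
\[
z_3(T-\tau)=-\frac\tau T,\qquad z_4(T-\tau)=4\,\frac{e^{3(T-\tau)}-1}{e^{3T}-1}-2\le4e^{-3\tau}-2.
\]
The term $\varphi=\mu[\varrho(z_4)-\varrho(z_3+z_4)]$ is therefore nonnegative. It vanishes on $[0,T-1/4]$, because $e^{-3/4}<1/2$. By the mean value theorem, $T\varphi(T-\tau)$ converges to $\mu\tau\varrho'(4e^{-3\tau}-2)$, uniformly for $0\le\tau\le1/4$. By the choice of $\mu$, the integral $a_T=\int_0^T\varphi\,dt$ satisfies $Ta_T\to195$.

\emph{Step 2: removing the pulse.} Let $\bar z$ solve \eqref{eq:oscillator} with $g=\varrho$ and $(c,b)=(v_1,v_2)$. The difference $\zeta=(z_1,z_2)^\top-\bar z$ vanishes on $[0,T-1/4]$ and satisfies
\[
|\dot\zeta_1-\varphi|\le|\zeta_2|,\qquad\dot\zeta_2=\zeta_1.
\]
With $Z=\max_{[0,T]}|\zeta_1|$, we get $|\zeta_2|\le Z/4$ and $|\zeta_1(t)-\int_0^t\varphi|\le Z/16$. Hence $Z\le16a_T/15$, and
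\[
\frac{14}{15}a_T\le\zeta_1(T)\le\frac{16}{15}a_T,\qquad\zeta_2(T)\to0.
\]
Thus $\bar z(T)=-\lambda(2,s)^\top$, with $2\lambda=\zeta_1(T)$ and $\lambda s=65+\zeta_2(T)$. It follows that $5/8-o(1)\le s/T\le5/7+o(1)$. For large $T$,
\begin{equation}\label{eq:range}
T/2<s<3T/4,\qquad\lambda s\ge64.
\end{equation}

\emph{Step 3: excluding both alternatives.} Apply Lemma~\ref{lem:flight} to $\bar z$, and write $y=\bar z_2$. Alternative (b) would give $T-s>2b/c>s$, contrary to \eqref{eq:range}. Hence $t_1=T-s$.

Let $h$ be the first positive zero of $\dot y$. By time reversal, $y(h+t)=y(h-t)$, so $h=t_1/2>T/8$. On $[0,h]$, $y$ increases and $\ddot y=c-\varrho(y)$ is nonincreasing. Thus $\dot y$ is concave there, which gives
\[
\dot y(t)\ge b(1-t/h),\qquad c=\ddot y(0)\ge-b/h.
\]
The second inequality yields $2\lambda=2b-cs\le b(2h+s)/h=bT/h$. The first, together with \eqref{eq:range}, then yields
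\[
y(h/2)\ge\frac38bh\ge\frac{3\lambda h^2}{4T}\ge\frac{3\lambda T}{256}\ge\frac{\lambda s}{64}\ge1.
\]
Consequently, $\varrho'(y)=1$ on $[h/2,h)$. On that interval, $p=\dot y$ is a positive solution of $\ddot p+p=0$, so $h/2\le\pi$. This gives $T<8h\le16\pi$, a contradiction for large $T$.
\end{proof}

\section{Proof of Proposition~\ref{pro:halfplane}}\label{app:averaging}

\begin{proof}
The vectors $q$ and $Aq$ are independent, since $A$ has no real eigenvalue, so $\ell$ is well defined. All constants below depend only on $A,q,\gamma$, and we assume $\varepsilon\le1$.

\emph{Step 1: expansion over one step.} Consider a constant input $v$ on $[0,h]$, with $|h-2\pi|\le\varepsilon^2$. Put $c=Av$. The solution of $\dot{\bar z}=A\bar z+v$ from the origin is
\[
\bar z(t)=(\idty-e^{tA})c=(1-\cos t)c-(\sin t)Ac.
\]
Variation of constants gives
\[
z(t)=e^{tA}z(0)+\bar z(t)+\int_0^te^{(t-s)A}\big(\varepsilon\gamma(z(s))q+e(s)\big)\,ds.
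\]
By Gronwall's lemma, $\sup|z|=\cO(|c|+|z(0)|+\beta)$. Substituting this bound gives $\sup|z-\bar z|=\cO(\varepsilon|c|+|z(0)|+\beta)$. Since $\gamma$ is Lipschitz and $e^{hA}=\idty+\cO(\varepsilon^2)$,
\begin{equation}\label{eq:average}
z(h)-z(0)=\varepsilon\Phi(c)+\cO(\varepsilon^2|c|+\varepsilon|z(0)|+\beta),\qquad\Phi(c)=\int_0^{2\pi}\gamma(\bar z(s))e^{-sA}q\,ds.
\end{equation}

\emph{Step 2: sign of the leading term.} We have $\ell(e^{-sA}q)=-\cos s$. For real $a,a'$, pair $s$ with $2\pi-s$ and use $|X+Y|+|X-Y|=2\max\{|X|,|Y|\}$. Then pair $s$ with $\pi-s$. This gives
\begin{align*}
&-\int_0^{2\pi}\cos s\,\big|a(1-\cos s)+a'\sin s\big|\,ds\\
&\qquad=2\int_0^{\pi/2}\cos s\,\Big[\max\{|a|(1+\cos s),|a'|\sin s\}-\max\{|a|(1-\cos s),|a'|\sin s\}\Big]ds.
\end{align*}
The last integrand is nonnegative, and it is positive near $s=0$ if $a\ne0$. Applying this to both components of $\bar z$, with $a=c_j$, shows that $\ell(\Phi(c))>0$ for $c\ne0$. By continuity and homogeneity, $\ell(\Phi(c))\ge\kappa_0|c|$ for some $\kappa_0>0$, and $|\Phi(c)|=\cO(|c|)$.

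Split the remainder in \eqref{eq:average} into a vector of size $\cO(\varepsilon^2|c|)$ and a vector of size $\cO(\varepsilon|z(0)|+\beta)$. Add the first to $\varepsilon\Phi(c)$. There are then $\kappa,C_1>0$ such that, for all small $\varepsilon$,
\begin{equation}\label{eq:increment}
z(h)=z(0)+\xi+r,\qquad\ell(\xi)\ge\kappa|\xi|,\qquad|r|\le C_1(\varepsilon|z(0)|+\beta).
\end{equation}

\emph{Step 3: several steps.} Let $z^j$ be the state after $j$ steps, and apply \eqref{eq:increment} to write $z^{j+1}=z^j+\xi^j+r^j$. Put $S=\sum_{j<m}|\xi^j|$ and $Z=\max_{j\le m}|z^j|$. Choose $\varepsilon_0$ so that \eqref{eq:increment} holds for $\varepsilon\le\varepsilon_0$, with $C_1\varepsilon_0\le1/2$ and $2\|\ell\|C_1\varepsilon_0\le\kappa$. From
\[
Z\le|z^0|+S+C_1m(\varepsilon Z+\beta)
\]
and $m\varepsilon\le\varepsilon_0$, we obtain $Z\le2(|z^0|+S+C_1m\beta)$. Therefore,
\[
\ell(z^m)\ge-\|\ell\||z^0|+\kappa S-\|\ell\|C_1m(\varepsilon Z+\beta)\ge-(\|\ell\|+\kappa)(|z^0|+C_1m\beta),
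\]
which is the required bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{TCC} C.~Tamekue, R.~Chen, and S.~Ching, ``On the control of recurrent neural networks using constant inputs,'' arXiv:2410.17199.

\bibitem{Hopfield} J.~J. Hopfield, ``Neurons with graded response have collective computational properties like those of two-state neurons,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~81, pp.~3088--3092, 1984.

\bibitem{Singh} M.~F. Singh, T.~S. Braver, M.~W. Cole, and S.~Ching, ``Estimation and validation of individualized dynamic brain models with resting state fMRI,'' \emph{NeuroImage}, vol.~221, 117046, 2020.

\bibitem{KHN} R.~E. Kalman, Y.~C. Ho, and K.~S. Narendra, ``Controllability of linear dynamical systems,'' \emph{Contrib. Differential Equations}, vol.~1, pp.~189--213, 1963.

\bibitem{Lukes} D.~L. Lukes, ``Global controllability of nonlinear systems,'' \emph{SIAM J. Control}, vol.~10, pp.~112--126, 1972.

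\bibitem{RS} M.~Ront\'o and A.~M. Samoilenko, \emph{Numerical-Analytic Methods in the Theory of Boundary-Value Problems}. World Scientific, 2000.

\bibitem{TC} C.~Tamekue and S.~Ching, ``Control of neural field equations with step-function inputs,'' arXiv:2510.22022.

\bibitem{SQ} E.~D. Sontag and Y.~Qiao, ``Further results on controllability of recurrent neural networks,'' \emph{Systems Control Lett.}, vol.~36, pp.~121--129, 1999.

\bibitem{BT} L.~Bourdin and E.~Tr\'elat, ``Robustness under control sampling of reachability in fixed time for nonlinear control systems,'' arXiv:2006.10983.

\bibitem{TCaffine} C.~Tamekue and S.~Ching, ``Control analysis and synthesis for general control-affine systems,'' arXiv:2503.05606.

\bibitem{Yorke} J.~A. Yorke, ``Periods of periodic solutions and the Lipschitz constant,'' \emph{Proc. Amer. Math. Soc.}, vol.~22, pp.~509--512, 1969.

\bibitem{BFM} S.~Busenberg, D.~Fisher, and M.~Martelli, ``Minimal periods of discrete and smooth orbits,'' \emph{Amer. Math. Monthly}, vol.~96, pp.~5--17, 1989.

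\bibitem{AP} A.~Ambrosetti and G.~Prodi, ``On the inversion of some differentiable mappings with singularities between Banach spaces,'' \emph{Ann. Mat. Pura Appl.}, vol.~93, pp.~231--246, 1972.

\bibitem{Fucik} S.~Fu\v{c}\'ik, ``Boundary value problems with jumping nonlinearities,'' \emph{\v{C}asopis P\v{e}st. Mat.}, vol.~101, pp.~69--87, 1976.

\bibitem{LM} A.~C. Lazer and P.~J. McKenna, ``Large-amplitude periodic oscillations in suspension bridges: Some new connections with nonlinear analysis,'' \emph{SIAM Rev.}, vol.~32, pp.~537--578, 1990.

\bibitem{MO} F.~Mastrogiuseppe and S.~Ostojic, ``Linking connectivity, dynamics, and computations in low-rank recurrent neural networks,'' \emph{Neuron}, vol.~99, pp.~609--623, 2018.

\end{thebibliography}

\end{document}
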